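# A Short Proof of the Oracle Inequalities for Cross-Validated Model Selection with Bounded Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dudoit and van der Laan (2003) compared the cross-validated choice among $K$ predictors with a benchmark choice that knows the data-generating distribution and uses the same training sets. This article derives both of their model selection theorems from one elementary lemma on pairs of candidates. The data are i.i.d., and the splits have any distribution that is independent of the data and gives validation sets of size $np$. For losses in $[0,M]$, the expected risk of the cross-validated selector exceeds that of the benchmark by at most $2M\sqrt{2\log K/(np)}$. For squared error loss, with responses and predictions bounded by $M$, its expected excess risk is at most $1+2\delta$ times that of the benchmark, plus $64M^2(1+\delta)^2\log K/(\delta np)$, for every $\delta>0$. Both remainders are smaller than the original ones. Asymptotic optimality follows when they are negligible relative to the benchmark's excess risk. The proofs use no concentration theorem, only $e^x\le 1+x+x^2$ for $|x|\le1$ and the inequalities of Jensen and Markov.

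**Keywords:** Cross-validation, loss function, model selection, oracle inequality, risk estimation.

## 1 Introduction

Cross-validation chooses among predictors by minimizing an estimate of their risk. Its main theoretical justification is an *oracle inequality*, which says that little is lost by minimizing the estimate instead of the true risk. For general cross-validation schemes, Dudoit and van der Laan (2003) proved two such inequalities, one for bounded loss functions and a faster one for squared error loss with bounded responses and predictions. The second extends a single-split result of Györfi et al. (2002, Theorem 7.1). Each proof centers the losses at the optimal predictor, separates two remainder terms, bounds their tails by Bernstein's inequality, and integrates the tail bounds.

Later work organized the argument more efficiently. Van der Vaart et al. (2006) reduce it to two expected maxima of shifted empirical processes, which they control by a maximal inequality derived from Bernstein's inequality. Their results also cover unbounded losses. Lecué and Mitchell (2012) treat further procedures of cross-validation type. For a single split, Blanchard and Massart (2006, Theorem 1) give a particularly short proof, again from Bernstein's inequality; see also Massart (2007, Chapter 8) and Mitchell and van de Geer (2009). That proof treats the best candidate as fixed once the training set is given. With several splits this is no longer possible, because the best candidate depends on all the observations.

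The present article compares every candidate with every other, through the exponential moment of the difference of their losses. The two selectors then form just one of $K^2$ pairs, and their dependence on the data is irrelevant. The resulting Lemma 1 has a proof of a few lines. Each theorem follows by bounding one second moment and choosing one parameter.

The individual devices are known. Exponential moment bounds for pairs of predictors are the *relative bounds* of Audibert (2004) and Catoni (2007, Section 1.4), and for one split Lemma 1 is an elementary bound of that kind. Averaging dependent sample means by Jensen's inequality goes back to Hoeffding (1963, Section 5). Grünwald et al. (2023) develop the practice of working directly with inequalities of the form $Ee^W\le1$. The use of the midpoint of two predictors in Section 3.2 is a standard convexity argument (Lee et al., 1998; Bartlett et al., 2006). The contribution here is to combine these devices into one short, self-contained proof of both multi-split theorems, with no loss in the constants.

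Section 2 fixes notation, Section 3 contains the results and their proofs, and Section 4 compares the argument with earlier ones.

## 2 Cross-validated risk estimation

### 2.1 Loss and risk functions

The learning set consists of $n$ i.i.d. observations $(X_i,Y_i)$ with distribution $P$. For a distribution $Q$ and a function $g$, write $Qg=\int g\,dQ$. Given a loss function $L\ge0$, the *risk* of a predictor $C$ is $\int L(y,C(x))\,dP(x,y)$. The *optimal risk* $\theta_{opt}$ is the infimum of the risk over all predictors. For squared error loss, these are all measurable real-valued functions of $x$.

### 2.2 Risk estimation in model selection

A *split* $s\in\{0,1\}^n$ assigns observation $i$ to the training set if $s_i=0$ and to the validation set if $s_i=1$. The corresponding empirical distributions are $P^0_{n,s}$ and $P^1_{n,s}$. A cross-validation scheme is a random split $S_n$, independent of the data, with $N=np\ge1$ validation observations. The symbol $E_{S_n}$ denotes averaging over the split with the data held fixed, and $E$ denotes expectation over the data.

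For $k=1,\ldots,K$, let $C_k(\cdot\mid P^0_{n,s})$ be the $k$th candidate predictor built from the training set, and let

$$\ell_{k,s}(x,y)=L\big(y,C_k(x\mid P^0_{n,s})\big).$$

The *cross-validated risk estimator* and the *conditional risk* are

$$\hat\theta(k)=E_{S_n}P^1_{n,S_n}\ell_{k,S_n},\qquad \tilde\theta(k)=E_{S_n}P\ell_{k,S_n}.$$

Dudoit and van der Laan (2003) write these with the subscript $n(1-p)$. The *cross-validated selector* $\hat k$ minimizes $\hat\theta$, and the *benchmark selector* $\tilde k$ minimizes $\tilde\theta$, with ties broken measurably. Define the excess risk and the predictive loss by

$$r(k)=\tilde\theta(k)-\theta_{opt}\ge0,\qquad \Delta=\tilde\theta(\hat k)-\tilde\theta(\tilde k)=r(\hat k)-r(\tilde k)\ge0.$$

We take $K\ge2$, since $\Delta=0$ when $K=1$. As in the original article, boundedness assumptions hold almost surely in the data and on a support of $P$, for every candidate and every possible training set. In limits as $n\to\infty$, the quantities $K$ and $p$ may depend on $n$, the bound $M$ is fixed, and $a/0=\infty$ for $a>0$.

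## 3 Results for model selection

Both theorems come from the following lemma. It bounds the predictive loss in terms of the mean squared difference between the losses of the two selected candidates,

$$V=E_{S_n}P\big(\ell_{\hat k,S_n}-\ell_{\tilde k,S_n}\big)^2.$$

**Lemma 1** *Suppose that $0\le\ell_{k,s}\le b$ for all $k$ and $s$, and let $0<\lambda\le1/b$. There is a random variable $\Lambda\ge0$ with $E\Lambda\le2\log K$ such that*

$$\Delta\le\lambda V+\frac{\Lambda}{\lambda N}.\tag{1}$$

**Proof.** For a fixed split $s$ and a fixed pair $(j,k)$, put $D=\ell_{j,s}-\ell_{k,s}$ and

$$W_{jk}(s)=\lambda N\big\{(P-P^1_{n,s})D-\lambda PD^2\big\}.$$

For $|x|\le1$, the exponential series gives $e^x\le1+x+(e-2)x^2\le 1+x+x^2$. Since $|\lambda D|\le1$,

$$Pe^{-\lambda D}\le1-\lambda PD+\lambda^2PD^2\le e^{-\lambda PD+\lambda^2PD^2}.$$

Given the training observations, $D$ is a fixed function and the $N$ validation observations are i.i.d. from $P$. Hence

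$$E\big(e^{W_{jk}(s)}\mid\text{training set}\big)=\big(e^{\lambda PD-\lambda^2PD^2}\,Pe^{-\lambda D}\big)^N\le1.$$

Let $\Lambda=E_{S_n}\max_{j,k}W_{jk}(S_n)$, which is nonnegative because $W_{kk}=0$. By Jensen's inequality,

$$e^{E\Lambda}\le Ee^{\Lambda}\le E_{S_n}\sum_{j,k}Ee^{W_{jk}(S_n)}\le K^2.\tag{2}$$

Finally, $\hat k$ and $\tilde k$ do not depend on the realized split, and $\hat\theta(\hat k)\le\hat\theta(\tilde k)$. Therefore

$$\frac{\Lambda}{\lambda N}\ge\frac{E_{S_n}W_{\hat k\tilde k}(S_n)}{\lambda N}=\Delta-\big\{\hat\theta(\hat k)-\hat\theta(\tilde k)\big\}-\lambda V\ge\Delta-\lambda V.\qquad\square$$

### 3.1 General loss function

**Theorem 1** *Suppose that $0\le\ell_{k,s}\le M$ for all $k$ and $s$, and let $\epsilon_n=\sqrt{\log K/N}$. Then*

$$0\le Er(\hat k)\le Er(\tilde k)+2\sqrt2\,M\epsilon_n.\tag{3}$$

*In particular, $Er(\hat k)=Er(\tilde k)+O(\epsilon_n)$ and $r(\hat k)=r(\tilde k)+O_P(\epsilon_n)$. If $\epsilon_n/Er(\tilde k)\to0$, then $Er(\hat k)/Er(\tilde k)\to1$. If $\epsilon_n/r(\tilde k)\xrightarrow{P}0$, then $r(\hat k)/r(\tilde k)\xrightarrow{P}1$.*

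**Proof.** If $\sqrt2\,\epsilon_n>1$, then (3) follows from $\Delta\le M$. Otherwise, apply Lemma 1 with $b=M$ and $\lambda=\sqrt2\,\epsilon_n/M$. Since $V\le M^2$,

$$E\Delta\le\lambda M^2+\frac{2\epsilon_n^2}{\lambda}=2\sqrt2\,M\epsilon_n.$$

As $\Delta\ge0$, Markov's inequality gives $\Delta=O_P(\epsilon_n)$. The two limits follow on dividing $E\Delta$ by $Er(\tilde k)$ and $\Delta$ by $r(\tilde k)$. $\square$

This contains Theorem 1 of Dudoit and van der Laan (2003). Their remainder is

$$f=2\Big[u_n+\int_{u_n}^\infty Ke^{-\phi(x)}dx\Big],\qquad \phi(x)=\frac{Nx^2}{2(M^2+2Mx/3)},$$

where

$$u_n=\frac{\tfrac23M\log K+\sqrt{(\tfrac23M\log K)^2+2NM^2\log K}}{N}.$$

Keeping only the last term under the square root shows that $f>2u_n\ge2\sqrt2\,M\epsilon_n$, so (3) implies their finite sample bound. Their asymptotic statements have $\log K/\sqrt N$ in place of $\epsilon_n$. They follow from ours because $\epsilon_n\le(\log2)^{-1/2}\log K/\sqrt N$.

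Their theorem also records that $f=O(\log K/\sqrt N)$. This is not needed above, but it is quickly checked. We have $\phi(u_n)=\log K$, and $\phi(x)/x$ is increasing, so $\phi(x)\ge(x/u_n)\log K$ for $x\ge u_n$. The integral is thus at most $u_n/\log K$, while $u_n\le\frac43M\epsilon_n^2+\sqrt2\,M\epsilon_n=O(\log K/\sqrt N)$.

### 3.2 Squared error loss function

For squared error loss, $V$ is controlled by the excess risks themselves, and this gives the faster rate.

**Theorem 2** *Let $L(y,\hat y)=(y-\hat y)^2$. Suppose that $|Y|\le M$ and $|C_k(X\mid P^0_{n,s})|\le M$ for all $k$ and $s$. For every $\delta>0$,*

$$0\le Er(\hat k)\le(1+2\delta)\,Er(\tilde k)+\frac{64M^2(1+\delta)^2}{\delta}\,\frac{\log K}{N}.\tag{4}$$

*If $\log K/\{N\,Er(\tilde k)\}\to0$, then $Er(\hat k)/Er(\tilde k)\to1$. If $\log K/\{N\,r(\tilde k)\}\xrightarrow{P}0$, then $r(\hat k)/r(\tilde k)\xrightarrow{P}1$.*

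**Proof.** Fix the data and a split $s$. Let $A=y-C_{\hat k}(x\mid P^0_{n,s})$ and $B=y-C_{\tilde k}(x\mid P^0_{n,s})$. Since $|A+B|\le4M$,

$$(A^2-B^2)^2\le16M^2(A-B)^2=32M^2\Big\{A^2+B^2-2\Big(\frac{A+B}{2}\Big)^2\Big\}.$$

Here $(A+B)/2$ is the residual of the average of the two predictors, so its mean square under $P$ is at least $\theta_{opt}$. Integrating with respect to $P$ and averaging over the splits gives

$$V\le32M^2\big\{r(\hat k)+r(\tilde k)\big\}.$$

Apply Lemma 1 with $b=4M^2$ and $\lambda=\delta/\{32M^2(1+\delta)\}\le1/b$. Then

$$r(\hat k)-r(\tilde k)\le\frac{\delta}{1+\delta}\big\{r(\hat k)+r(\tilde k)\big\}+\frac{\Lambda}{\lambda N}.$$

Multiplying by $1+\delta$ and rearranging,

$$r(\tilde k)\le r(\hat k)\le(1+2\delta)\,r(\tilde k)+\frac{32M^2(1+\delta)^2}{\delta}\,\frac{\Lambda}{N}.\tag{5}$$

Taking expectations proves (4). For the first limit, divide (4) by $Er(\tilde k)$, let $n\to\infty$, and then let $\delta\to0$. For the second, Markov's inequality gives $\Lambda=O_P(\log K)$ for each fixed $\delta$. Dividing (5) by $r(\tilde k)$ then shows that $1\le r(\hat k)/r(\tilde k)\le1+2\delta+o_P(1)$ for every $\delta>0$. $\square$

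This contains Theorem 2 of Dudoit and van der Laan (2003). Their theorem has the same leading factor and the same limits, and the larger remainder

$$(1+\delta)^2\Big(\frac{32M^2}{3}+\frac{64M^2}{\delta}\Big)\frac{1+\log K}{N}.$$

## 4 Summary and discussion

Both model selection theorems of Dudoit and van der Laan (2003) follow from inequality (1). The general case uses $V\le M^2$, and the squared error case uses $V\le32M^2\{r(\hat k)+r(\tilde k)\}$.

Compared with the original proofs and those of van der Vaart et al. (2006), the argument removes three steps.

1. **Bernstein's inequality and the passage from tails to expectations.** The parameter $\lambda$ is fixed in advance, and the single line (2) handles both the selection and the averaging over splits. No square-root deviation term arises, so there is none to split as in Blanchard and Massart (2006).
2. **The separate treatment of the two selectors.** One bound over ordered pairs replaces the upper deviation bound for $\hat k$ and the lower deviation bound for $\tilde k$.
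3. **Centering at the optimal predictor.** That predictor never appears, and no conditional mean of $Y$ is computed. The optimal risk serves only as a lower bound on the risks of other predictors.

For Theorem 1 alone, there is another short, standard route through Hoeffding's lemma and the sub-Gaussian maximal inequality (Devroye and Lugosi, 2001, Chapter 2). It gives half the constant in (3), but it does not give the rate of Theorem 2.

Two refinements follow directly from the proof. First, (2) and Markov's inequality give $Pr(\Lambda>2\log K+t)\le e^{-t}$, so (1) and (5) are also exponential deviation bounds. Second, the validation sets may have unequal sizes $N_s\ge N$, as when the number of folds does not divide $n$. Define $W_{jk}(s)$ with $N_s$ in place of $N$. Then (2) is unchanged, and $W_{\hat k\tilde k}(s)/N_s\le\max_{j,k}W_{jk}(s)/N$ because the maximum is nonnegative, so (1) still holds.

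As in the original theorems, the losses are bounded and the risks refer to predictors built from the training sets. The conditions for asymptotic optimality require $N\to\infty$, which excludes leave-one-out cross-validation. The original article's comparison with a full-sample benchmark (its Corollary 1) and its results on performance assessment (its Theorems 3 and 4) are separate statements and are not treated here.
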